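\documentclass[a4paper]{article}

\usepackage[top=2cm, bottom=2cm, left=1.8cm, right=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\mini}{\mathop{\mbox{minimize}}}
\newcommand{\subj}{\mathop{\mbox{subject to}}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the local quadratic convergence of the stabilized sequential quadratic programming method in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper gives a short proof of Yamakawa's theorem on the stabilized sequential quadratic programming (SQP) method in Banach spaces. The theorem states that the method, with approximately solved subproblems, converges locally and quadratically under the strict Robinson constraint qualification and a second-order sufficient condition. We compare the objective value of the computed step with that of one other feasible point of the subproblem. The resulting inequality bounds the primal and dual errors at once. The proof needs no variational principle, no error bound for the Karush-Kuhn-Tucker system, and no stability theorem for solutions or multipliers. It also relaxes the subproblem tolerance from the sixth power of the residual to the fifth, which is the smallest possible exponent.
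\end{abstract}

\section{Introduction} \label{sec:intro}
This paper is concerned with the problem
\begin{align} \label{problem:main}
\begin{aligned}
& \mini_{x \in X} & & f(x)
\\
& \subj & & G(x) \in K.
\end{aligned}
\end{align}
Here $f \colon X \to \mathbb{R}$ and $G \colon X \to Y$ are twice continuously Fr\'echet differentiable maps on a real Banach space $X$, the space $Y$ is a real Hilbert space, and $K \subset Y$ is nonempty, closed, and convex.

The stabilized sequential quadratic programming (SQP) method was introduced by Wright~\cite{Wr98} for degenerate nonlinear programs. Hager~\cite{Ha99} proved its fast local convergence without a constraint qualification, and Fern\'andez and Solodov~\cite{FeSo10} did so under the usual second-order sufficient condition (SOSC) alone. Recent work treats piecewise linear-quadratic composite problems~\cite{HaSa26} and the rate of the primal sequence~\cite{WuWaHu26}. In Hilbert spaces, Uihlein and Wollner~\cite{UiWo24} extended Hager's analysis to the case where $K$ is a finitely generated cone and the derivative of $G$ at the solution is Fredholm.

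For the general problem~\eqref{problem:main}, Yamakawa~\cite[Theorem~3]{Ya26} proved local quadratic convergence under the strict Robinson constraint qualification (SRCQ) and the SOSC. His is the only proof of this theorem known to us. Since the subproblems are not guaranteed to have minimizers, his steps are approximate minimizers, and the proof has four stages. First, a consequence of Ekeland's variational principle replaces the step by a nearby point that almost satisfies the Karush-Kuhn-Tucker (KKT) conditions of the subproblem. Second, an argument by contradiction and a stability theorem for multipliers from~\cite{BoSh00} show that the step is small. Third, the stability results and error bound of Kanzow and Steck~\cite{KaSt18} bound the step by the KKT residual. Fourth, the residual is shown to decrease quadratically, and the error bound transfers this rate to the iterates. Abstract theories of Newton's method for generalized equations~\cite{Bo94,CiDoKr18,IzSo10} can shorten the last two stages. However, they take stability of the KKT system as a hypothesis, and they apply to steps already known to be small and nearly stationary.

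The aim of this study is to prove the theorem without any of these stages. Let $e$ be the current primal-dual error, let $\sigma$ be the stabilization parameter, and let $h$ and $m$ be the primal and dual errors after the step. The SRCQ provides a feasible point of the subproblem whose primal error is $O(e^{2})$ and whose dual error points almost opposite to $m$, with length about $e^{2}/\sigma$. We move the computed step a fraction $\sigma$ of the way to this point. By approximate optimality, the objective can hardly decrease, and expanding this one inequality gives
\begin{align*}
\norm{h}^{2} + e^{2} \norm{m} = O(e^{4}).
\end{align*}
This is the quadratic estimate for both errors. Beyond calculus and elementary convexity, the only result we quote is the open mapping theorem for convex multifunctions.

Several ingredients are known. Lemma~\ref{lemma:coercive} is a variant of the Finsler--Debreu lemma~\cite{De52} and of the quadratic growth of augmented Lagrangians~\cite{FeSo12}. Its proof corrects a direction so that it lies in the linearized cone, as in~\cite{MaZo79} and~\cite[Proposition~3]{Ya26}. The Taylor remainders $a$ and $b$ below are those used in~\cite{Ha99,UiWo24}. Testing a multiplier against a direction supplied by the SRCQ is the idea behind the usual multiplier estimates; see~\cite[Proposition~4.47]{BoSh00}. Our contribution is the choice of the comparison point and step length, which lets these ideas act directly on function values in a single inequality.

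Section~\ref{sec:pre} fixes the notation and the optimality conditions, and Section~\ref{sec:SSQP} states the method. Section~\ref{sec:local_convergence} contains the proof, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries} \label{sec:pre}

\subsection{Basic mathematical notation}
All norms are written $\norm{\cdot}$. The pairing of $X^{\ast}$ and $X$ is $\langle \cdot, \cdot \rangle$, the inner product of $Y$ is $(\cdot, \cdot)_{Y}$, and $Y^{\ast}$ is identified with $Y$. The space $V \coloneqq X \times Y$ carries the norm $\norm{(x, \lambda)} \coloneqq \norm{x} + \norm{\lambda}$. We write $B_{X}$ and $B_{Y}$ for the closed unit balls, and $B_{V}(v, r)$ for the closed ball with center $v$ and radius $r$. The metric projection onto $K$ is $P_{K}$. For $y \in K$, the tangent cone ${\cal T}_{K}(y)$ is the closure of the cone generated by $K - y$. It is a convex cone, and its polar is the normal cone ${\cal N}_{K}(y)$. For $y \notin K$, the normal cone is empty. A feasible point of a minimization problem is {\it $\varepsilon$-optimal} if its objective value exceeds the infimum by at most $\varepsilon$.

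We use the following theorem of Robinson~\cite{Ro76} and Ursescu~\cite{Ur75}; see also~\cite[Theorem~2.70]{BoSh00}.

\medskip
\noindent
{\bf Open mapping theorem.} Let $\Psi \colon X \to 2^{Y}$ be a multifunction between Banach spaces whose graph is closed and convex. If $0 \in \Psi(0)$ and $0 \in {\rm int}\, \Psi(X)$, then $0 \in {\rm int}\, \Psi(B_{X})$.

\subsection{Optimality conditions}
For $v = (x, \lambda) \in V$, let $L(v) \coloneqq f(x) + (\lambda, G(x))_{Y}$. Its first and second derivatives in $x$ are denoted by $L_{x}$ and $L_{xx}$. The following definitions agree with those of~\cite{Ya26}.

\begin{definition}
A point $v = (x, \lambda)$ is a {\it KKT point} of~\eqref{problem:main} if $L_{x}(v) = 0$ and $\lambda \in {\cal N}_{K}(G(x))$. The set of KKT points is denoted by $\Gamma$.
\end{definition}

\begin{definition}
A KKT point $v = (x, \lambda)$ satisfies the {\it SRCQ} if $0 \in {\rm int}(G(x) + G^{\prime}(x) X - K_{0})$, where $K_{0} \coloneqq \{ y \in K; \, (\lambda, y - G(x))_{Y} = 0 \}$.
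\end{definition}

\begin{definition}
A KKT point $v = (x, \lambda)$ satisfies the {\it SOSC} with constants $c > 0$ and $\eta > 0$ if $\langle L_{xx}(v) d, d \rangle \geq c \norm{d}^{2}$ for every $d \in X$ such that $G^{\prime}(x) d \in {\cal T}_{K}(G(x))$ and $\langle f^{\prime}(x), d \rangle \leq \eta \norm{d}$.
\end{definition}

\section{Stabilized SQP method} \label{sec:SSQP}
The stabilization parameter is the KKT residual
\begin{align*}
\sigma(v) \coloneqq \norm{L_{x}(v)} + \norm{G(x) - P_{K}(G(x) + \lambda)},
\end{align*}
which vanishes exactly on $\Gamma$. At $v = (x, \lambda) \in V \backslash \Gamma$, the stabilized subproblem is
\begin{align*}
\mbox{P$(v)$}\qquad
\begin{aligned}
& \mini_{(d, \mu) \in V} & & \langle f^{\prime}(x), d \rangle + \frac{1}{2} \langle L_{xx}(v) d, d \rangle + \frac{\sigma(v)}{2} \norm{\mu}^{2}
\\
& \subj & & G(x) + G^{\prime}(x) d - \sigma(v) (\mu - \lambda) \in K.
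\end{aligned}
\end{align*}
This problem may be nonconvex and unbounded below, so it is solved only locally. Given a radius $\nu > 0$, let Q$(v)$ be problem P$(v)$ with the additional constraint $\norm{d} \leq \nu$.

\begin{algorithm}[tbh]
\caption{(Stabilized SQP method with radius $\nu$ and tolerance exponent $\theta$)} \label{alg:SSQP}
\begin{algorithmic}[1]
\State Take a starting point $v_{0} = (x_{0}, \lambda_{0}) \in V$.
\For{$k = 0, 1, 2, \ldots$}
\State If $v_{k} \in \Gamma$, stop.
\State Pick any $\sigma(v_{k})^{\theta}$-optimal solution $w_{k} = (d_{k}, \mu_{k})$ of Q$(v_{k})$.
\State Set $v_{k+1} = (x_{k+1}, \lambda_{k+1}) \coloneqq (x_{k} + d_{k}, \mu_{k})$.
\EndFor
\end{algorithmic}
\end{algorithm}

The sequences analyzed in~\cite[Theorem~3]{Ya26} are those of Algorithm~\ref{alg:SSQP} with $\theta = 6$. There, the method is called well defined when each $w_{k}$ exists and is an approximate local optimum of P$(v_{k})$, meaning that the added constraint $\norm{d} \leq \nu$ is inactive at $w_{k}$. We use these terms in the same sense.

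\section{Local convergence analysis} \label{sec:local_convergence}
Fix $\bar{v} = (\bar{x}, \bar{\lambda}) \in \Gamma$. The hypotheses are those of~\cite{Ya26}:
\begin{description}
\item[{\rm (A1)}] $\bar{v}$ satisfies the SRCQ;
\item[{\rm (A2)}] $\bar{v}$ satisfies the SOSC with constants $c$ and $\eta$;
\item[{\rm (A3)}] $f^{\prime\prime}$ and $G^{\prime\prime}$ are locally Lipschitz continuous at $\bar{x}$.
\end{description}
We abbreviate
\begin{align*}
A \coloneqq G^{\prime}(\bar{x}), \quad H \coloneqq L_{xx}(\bar{v}), \quad T \coloneqq {\cal T}_{K}(G(\bar{x})), \quad D \coloneqq K - G(\bar{x}), \quad D_{0} \coloneqq \{ z \in D; \, (\bar{\lambda}, z)_{Y} = 0 \}.
\end{align*}
The sets $D_{0} \subset D \subset T$ are closed and convex, and they contain $0$. The KKT conditions read
\begin{align}
f^{\prime}(\bar{x}) = - A^{\ast} \bar{\lambda}, \qquad (\bar{\lambda}, z)_{Y} \leq 0 \quad \mbox{for all } z \in T. \label{eq:KKT}
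\end{align}
Throughout, $\nu > 0$ is any fixed radius such that
\begin{align}
\langle H d, d \rangle \geq - \frac{\eta}{4} \norm{d} \quad \mbox{whenever } \norm{d} \leq \nu. \label{ineq:nu}
\end{align}
This holds if $4 \nu \norm{H} \leq \eta$. It also holds for the radius used in~\cite{Ya26}, by inequality~(8) there.

We begin with two lemmas on the data at $\bar{v}$. The first is a quantitative form of the SRCQ.

\begin{lemma} \label{lemma:open}
Suppose that (A1) holds. Then there exists $\kappa > 0$ such that every $y \in Y$ can be written as
\begin{align*}
y = A p - q \quad \mbox{with} \quad p \in X, \quad \norm{p} \leq \kappa \norm{y}, \quad q \in T,
\end{align*}
where moreover $q \in D_{0}$ if $\kappa \norm{y} \leq 1$.
\end{lemma}

\begin{proof}
By (A1), the open mapping theorem applies to $\Psi(p) \coloneqq A p - D_{0}$. Hence $\kappa^{-1} B_{Y} \subset A B_{X} - D_{0}$ for some $\kappa > 0$, and scaling gives $y \in \kappa \norm{y} (A B_{X} - D_{0})$ for every $y \in Y$. Finally, $t D_{0} \subset T$ for all $t \geq 0$, and $t D_{0} \subset D_{0}$ for $0 \leq t \leq 1$.
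\end{proof}

The second lemma extends the SOSC to directions that violate the linearized constraint.

\begin{lemma} \label{lemma:coercive}
Suppose that (A1) and (A2) hold. Then there exist $\alpha > 0$ and $\beta > 0$ such that
\begin{align*}
\langle H h, h \rangle - (\bar{\lambda}, z)_{Y} \geq \alpha \norm{h}^{2} - \beta \norm{z - A h}^{2} \quad \mbox{for all } h \in 2 \nu B_{X} \mbox{ and } z \in D.
\end{align*}
\end{lemma}

\begin{proof}
Put $\alpha \coloneqq \frac{1}{2} \min \{ c, \frac{\eta}{4 \nu} \}$ and
\begin{align*}
\Theta(g) \coloneqq \langle H g, g \rangle - \frac{\norm{g}}{2 \nu} (\bar{\lambda}, A g)_{Y} - 2 \alpha \norm{g}^{2}, \qquad g \in X.
\end{align*}
We claim that $\Theta(g) \geq 0$ whenever $A g \in T$. For such $g$, \eqref{eq:KKT} gives $- (\bar{\lambda}, A g)_{Y} = \langle f^{\prime}(\bar{x}), g \rangle \geq 0$. If this number is at most $\eta \norm{g}$, the claim follows from (A2). Otherwise, \eqref{ineq:nu} with $d = \nu g / \norm{g}$ yields $\Theta(g) \geq ( - \frac{\eta}{4 \nu} + \frac{\eta}{2 \nu} - 2 \alpha ) \norm{g}^{2} \geq 0$.

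Now let $\norm{h} \leq 2 \nu$ and $z \in D$, and apply Lemma~\ref{lemma:open} to $y \coloneqq z - A h$. Then $A(h + p) = z + q \in T$, so $\Theta(h + p) \geq 0$. With $M \coloneqq \norm{H} + \frac{1}{2 \nu} \norm{A^{\ast} \bar{\lambda}} + 2 \alpha$, a term-by-term comparison gives
\begin{align*}
\Theta(h) \geq \Theta(h + p) - M (2 \norm{h} + \norm{p}) \norm{p} \geq - 2 M \kappa \norm{h} \norm{y} - M \kappa^{2} \norm{y}^{2}.
\end{align*}
Since $- (\bar{\lambda}, z)_{Y} \geq 0$, $\norm{h} \leq 2 \nu$, and $z = A h + y$, we obtain
\begin{align*}
\langle H h, h \rangle - (\bar{\lambda}, z)_{Y}
& \geq \langle H h, h \rangle - \frac{\norm{h}}{2 \nu} (\bar{\lambda}, z)_{Y}
= 2 \alpha \norm{h}^{2} + \Theta(h) - \frac{\norm{h}}{2 \nu} (\bar{\lambda}, y)_{Y}
\\
& \geq 2 \alpha \norm{h}^{2} - N \norm{h} \norm{y} - M \kappa^{2} \norm{y}^{2},
\end{align*}
where $N \coloneqq 2 M \kappa + \frac{1}{2 \nu} \norm{\bar{\lambda}}$. The inequality $N \norm{h} \norm{y} \leq \alpha \norm{h}^{2} + \frac{N^{2}}{4 \alpha} \norm{y}^{2}$ completes the proof.
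\end{proof}

The next proposition is the core of the analysis. Note that it assumes no bound on the step other than the constraint $\norm{d} \leq \nu$.

\begin{proposition} \label{prop:step}
Suppose that (A1), (A2), and (A3) hold. Then there exist $C > 0$ and $r_{0} > 0$ such that, for every $v = (x, \lambda) \in B_{V}(\bar{v}, r_{0}) \backslash \Gamma$, we have $\sigma(v) \leq 1$, and every $\sigma(v)^{5}$-optimal solution $(d, \mu)$ of Q$(v)$ satisfies
\begin{align*}
\norm{(x + d, \mu) - \bar{v}} \leq C \norm{v - \bar{v}}^{2}.
\end{align*}
\end{proposition}

\begin{proof}
Write $e \coloneqq \norm{v - \bar{v}} > 0$, $\sigma \coloneqq \sigma(v) > 0$, $J \coloneqq G^{\prime}(x)$, and $W \coloneqq L_{xx}(v)$. We take $e$ sufficiently small throughout. Neither the threshold for $e$ nor the constants in $O(\cdot)$ depend on $v$ or $(d, \mu)$.

\medskip
\noindent
{\it Step 1: Centering the subproblem at $\bar{v}$.} Define
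\begin{align*}
a \coloneqq L_{x}(x, \bar{\lambda}) - W (x - \bar{x}), \qquad b \coloneqq G(x) - G(\bar{x}) - J (x - \bar{x}) + \sigma (\lambda - \bar{\lambda}).
\end{align*}
The residual is Lipschitz continuous near $\bar{v}$ and vanishes at $\bar{v}$. This fact, (A3), and Taylor's formula with $L_{x}(\bar{v}) = 0$ give
\begin{align}
\sigma + \norm{J - A} + \norm{W - H} = O(e), \qquad \norm{a} + \norm{b} = O(e^{2}). \label{eq:taylor}
\end{align}
In particular, we may assume that $\sigma \leq 1$. In the variables $h \coloneqq x + d - \bar{x}$ and $m \coloneqq \mu - \bar{\lambda}$, the constraints of Q$(v)$ become
\begin{align}
z = J h - \sigma m + b, \qquad z \in D, \qquad \norm{h + \bar{x} - x} \leq \nu. \label{eq:feasible}
\end{align}
Up to an additive constant, the objective is
\begin{align*}
\langle f^{\prime}(x) - W(x - \bar{x}), h \rangle + \frac{1}{2} \langle W h, h \rangle + (\bar{\lambda}, \sigma m)_{Y} + \frac{\sigma}{2} \norm{m}^{2}.
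\end{align*}
Substituting $\sigma m = J h + b - z$ in the third term shows that Q$(v)$ amounts to minimizing
\begin{align*}
\psi(h, m, z) \coloneqq \langle a, h \rangle + \frac{1}{2} \langle W h, h \rangle - (\bar{\lambda}, z)_{Y} + \frac{\sigma}{2} \norm{m}^{2}
\end{align*}
over the convex set $S$ of triples satisfying~\eqref{eq:feasible}. From now on, $(h, m, z) \in S$ is the triple of the given $\sigma^{5}$-optimal solution. We must show that $\norm{h} + \norm{m} = O(e^{2})$.

\medskip
\noindent
{\it Step 2: The comparison point.} Let $u \coloneqq m / \norm{m}$ if $m \neq 0$, and $u \coloneqq 0$ otherwise. Since $\norm{b + e^{2} u} = O(e^{2})$, Lemma~\ref{lemma:open} provides $p \in X$ and $q \in D_{0}$ with
\begin{align*}
A p - q = - b - e^{2} u, \qquad \norm{p} = O(e^{2}).
\end{align*}
Put $n \coloneqq J p + b - q$. Then $(p, n / \sigma, q) \in S$, because $\norm{p + \bar{x} - x} = O(e)$. Moreover, $n = - e^{2} u + (J - A) p$ and $\norm{(J - A) p} = O(e^{3})$, so that
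\begin{align}
\norm{n} = O(e^{2}), \qquad - (m, n)_{Y} \geq \frac{e^{2}}{2} \norm{m}. \label{ineq:n}
\end{align}

\medskip
\noindent
{\it Step 3: The comparison.} The point $(1 - \sigma)(h, m, z) + \sigma (p, n / \sigma, q)$ lies in $S$, and approximate optimality gives
\begin{align*}
\psi \bigl( h + \sigma (p - h), \, m + (n - \sigma m), \, z + \sigma (q - z) \bigr) - \psi(h, m, z) \geq - \sigma^{5}.
\end{align*}
We expand the quadratic function $\psi$, use $(\bar{\lambda}, q)_{Y} = 0$, and divide by $\sigma$. The result is
\begin{align}
\begin{aligned}
& \langle W h, h \rangle - (\bar{\lambda}, z)_{Y} + \sigma \norm{m}^{2} - (m, n)_{Y}
\\
& \qquad \leq \sigma^{4} + \langle a, p - h \rangle + \langle W h, p \rangle + \frac{\sigma}{2} \langle W (p - h), p - h \rangle + \frac{1}{2} \norm{n - \sigma m}^{2}.
\end{aligned} \label{ineq:key}
\end{align}
Let
\begin{align*}
R \coloneqq e^{4} + e^{2} \norm{h} + e \norm{h}^{2} + \sigma^{2} \norm{m}^{2}.
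\end{align*}
Since $a$, $p$, and $n$ are $O(e^{2})$ and $\sigma = O(e)$, each term on the right of~\eqref{ineq:key} is $O(R)$. For the left side, \eqref{eq:feasible} gives $\norm{h} \leq \nu + e \leq 2 \nu$ and $z - A h = (J - A) h - \sigma m + b$. By~\eqref{eq:taylor}, both $\norm{z - A h}^{2}$ and $\langle (W - H) h, h \rangle$ are $O(R)$. Lemma~\ref{lemma:coercive} therefore yields
\begin{align*}
\langle W h, h \rangle - (\bar{\lambda}, z)_{Y} \geq \alpha \norm{h}^{2} - O(R).
\end{align*}
Inserting this and~\eqref{ineq:n} into~\eqref{ineq:key}, we find a constant $C_{0} > 0$ such that
\begin{align*}
\alpha \norm{h}^{2} + \sigma \norm{m}^{2} + \frac{e^{2}}{2} \norm{m} \leq C_{0} \left( e^{4} + e^{2} \norm{h} + e \norm{h}^{2} + \sigma^{2} \norm{m}^{2} \right).
\end{align*}
For small $e$, we have $C_{0} \sigma \leq 1$ and $C_{0} e \leq \alpha / 4$. Also, $C_{0} e^{2} \norm{h} \leq \frac{\alpha}{4} \norm{h}^{2} + \frac{C_{0}^{2}}{\alpha} e^{4}$. Hence
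\begin{align*}
\frac{\alpha}{2} \norm{h}^{2} + \frac{e^{2}}{2} \norm{m} \leq \left( C_{0} + \frac{C_{0}^{2}}{\alpha} \right) e^{4},
\end{align*}
which gives $\norm{h} = O(e^{2})$ and $\norm{m} = O(e^{2})$.
\end{proof}

The convergence theorem follows by induction. The case $\theta = 6$ is~\cite[Theorem~3]{Ya26}.

\begin{theorem} \label{theorem:main}
Suppose that (A1), (A2), and (A3) hold, that $\nu$ satisfies~\eqref{ineq:nu}, and that $\theta \geq 5$. Then there exist $r > 0$ and $C > 0$ such that the following statements hold for every $v_{0} \in B_{V}(\bar{v}, r) \backslash \Gamma$.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:SSQP} is well defined. Whenever $v_{k} \notin \Gamma$, a step $w_{k}$ exists. Every such step satisfies $\norm{d_{k}} \leq \nu / 2$ and is $\sigma(v_{k})^{\theta}$-optimal for P$(v_{k})$ restricted to $B_{V}(w_{k}, \nu / 2)$.
\item[(ii)] Every generated sequence with $v_{k} \notin \Gamma$ for all $k$ converges to $\bar{v}$, and $\norm{v_{k+1} - \bar{v}} \leq C \norm{v_{k} - \bar{v}}^{2}$ for all $k \geq 0$.
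\end{itemize}
\end{theorem}

\begin{proof}
Take $C$ and $r_{0}$ from Proposition~\ref{prop:step}, and let $r \coloneqq \min \{ r_{0}, \frac{1}{2C}, \frac{\nu}{3} \}$. Suppose that $v_{k} \in B_{V}(\bar{v}, r) \backslash \Gamma$. Problem Q$(v_{k})$ is feasible, because $\sigma(v_{k}) > 0$ allows us to satisfy the constraint with $d = 0$ by choosing $\mu$. Its objective is bounded below, because $\norm{d} \leq \nu$. Hence a step $w_{k}$ exists. Since $\sigma(v_{k})^{\theta} \leq \sigma(v_{k})^{5}$, Proposition~\ref{prop:step} shows that every such step satisfies
\begin{align*}
\norm{v_{k+1} - \bar{v}} \leq C \norm{v_{k} - \bar{v}}^{2} \leq \frac{1}{2} \norm{v_{k} - \bar{v}}.
\end{align*}
Thus $v_{k+1} \in B_{V}(\bar{v}, r)$ and $\norm{d_{k}} \leq \norm{x_{k+1} - \bar{x}} + \norm{x_{k} - \bar{x}} \leq \frac{3}{2} r \leq \frac{\nu}{2}$. Consequently, P$(v_{k})$ and Q$(v_{k})$ have the same feasible points in $B_{V}(w_{k}, \nu / 2)$. Both statements follow by induction on $k$.
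\end{proof}

Finally, we show that the exponent $5$ cannot be lowered. Take $X = Y = K = \mathbb{R}$, $f(x) = x^{2} / 2$, and $G = 0$. The only KKT point is $\bar{v} = (0, 0)$, assumptions (A1)--(A3) hold, and $\sigma(v) = |x| + |\lambda| = \norm{v - \bar{v}}$. Problem Q$(v)$ minimizes $x d + \frac{1}{2} d^{2} + \frac{1}{2} \sigma(v) \mu^{2}$ subject to $|d| \leq \nu$. For $|x| \leq \nu$, the point $(d, \mu) = (- x, \sigma(v)^{(\theta - 1)/2})$ is $\sigma(v)^{\theta}$-optimal. With these steps,
\begin{align*}
\norm{v_{k+1} - \bar{v}} = \norm{v_{k} - \bar{v}}^{(\theta - 1)/2} \quad \mbox{for all } k \geq 0.
\end{align*}
If $\theta < 5$, such a sequence does not converge quadratically to $\bar{v}$, however close to $\bar{v}$ it starts.

\section{Conclusions} \label{sec:conclusions}
We derived the local quadratic convergence of the stabilized SQP method for~\eqref{problem:main} from one comparison of objective values in the subproblem. The argument covers the full setting of~\cite{Ya26} and identifies $5$ as the smallest admissible tolerance exponent. It uses only the elementary bound $\sigma(v) = O(\norm{v - \bar{v}})$ on the residual, and never the reverse error bound. The SRCQ enters through Lemma~\ref{lemma:open} alone. We do not address the question, raised in~\cite{Ya26}, of fast convergence for~\eqref{problem:main} without a constraint qualification.

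\begin{thebibliography}{99}

\bibitem{Bo94}
J.~F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. {\it Appl. Math. Optim.}, 29:161--186, 1994.

\bibitem{BoSh00}
J.~F. Bonnans and A.~Shapiro. {\it Perturbation Analysis of Optimization Problems}. Springer, New York, 2000.

\bibitem{CiDoKr18}
R.~Cibulka, A.~L. Dontchev, and A.~Y. Kruger. Strong metric subregularity of mappings in variational analysis and optimization. {\it J. Math. Anal. Appl.}, 457:1247--1282, 2018.

\bibitem{De52}
G.~Debreu. Definite and semidefinite quadratic forms. {\it Econometrica}, 20:295--300, 1952.

\bibitem{FeSo10}
D.~Fern\'andez and M.~Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. {\it Math. Program.}, 125:47--73, 2010.

\bibitem{FeSo12}
D.~Fern\'andez and M.~Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. {\it SIAM J. Optim.}, 22:384--407, 2012.

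\bibitem{Ha99}
W.~W. Hager. Stabilized sequential quadratic programming. {\it Comput. Optim. Appl.}, 12:253--273, 1999.

\bibitem{HaSa26}
N.~T.~V. Hang and E.~Sarabi. Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741, 2026.

\bibitem{IzSo10}
A.~F. Izmailov and M.~V. Solodov. Inexact Josephy--Newton framework for generalized equations and its applications to local analysis of Newtonian methods for constrained optimization. {\it Comput. Optim. Appl.}, 46:347--368, 2010.

\bibitem{KaSt18}
C.~Kanzow and D.~Steck. On error bounds and multiplier methods for variational problems in Banach spaces. {\it SIAM J. Control Optim.}, 56:1716--1738, 2018.

\bibitem{MaZo79}
H.~Maurer and J.~Zowe. First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems. {\it Math. Program.}, 16:98--110, 1979.

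\bibitem{Ro76}
S.~M. Robinson. Regularity and stability for convex multivalued functions. {\it Math. Oper. Res.}, 1:130--143, 1976.

\bibitem{UiWo24}
A.~Uihlein and W.~Wollner. Stabilized SQP methods in Hilbert spaces. arXiv:2312.14801.

\bibitem{Ur75}
C.~Ursescu. Multifunctions with convex closed graph. {\it Czechoslovak Math. J.}, 25:438--441, 1975.

\bibitem{Wr98}
S.~J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. {\it Comput. Optim. Appl.}, 11:253--275, 1998.

\bibitem{WuWaHu26}
Y.~Wu, Y.~Wang, and Y.~Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.

\bibitem{Ya26}
Y.~Yamakawa. Local convergence analysis of stabilized sequential quadratic programming methods for optimization problems in Banach spaces. {\it SIAM J. Control Optim.}, 64, 2026. Statement and equation numbers refer to arXiv:2503.11998.

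\end{thebibliography}

\end{document}
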